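# Rate-Optimal LQ Control of Linear Time-Varying Systems from $n+m$ Noisy Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon linear quadratic (LQ) control of an unknown linear time-varying (LTV) system with $n$ states, $m$ inputs and horizon $N$. Vahedi Noori and Babazadeh obtain the optimal gains from $n+m$ experiments by semidefinite programming (SDP), provided that the data are exact and have full rank at every time. We remove both requirements. We assume that the system, weight and Riccati matrices are bounded and that the optimal closed loop decays exponentially. At each time the experiments may suffer process and measurement noise whose spectral norm is at most a known, sufficiently small $\delta$.

From $n+m$ experiments run side by side, an SDP yields gains whose excess cost on the noise-free plant is $O(\delta^2\min\{N,\log(1/\delta)\})$. The constant and the admissible noise level do not depend on $N$, $n$, $m$ or the conditioning of the data. For $n\ge2$, no method has a better worst-case rate, however many experiments it uses, if their initial-state matrix has norm at most one. With $n+m-1$ experiments, every deterministic method has a constant worst-case loss even without noise. We also prove a horizon-independent bound in probability for $n+m$ open-loop Gaussian experiments, when the process noise is independent of the excitation.

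## 1. Introduction

Data-driven control of an LTV system relies on an ensemble of trajectories, because each trajectory visits each transition only once. Nortmann and Mylvaganam [2] used such ensembles to derive linear matrix inequalities (LMIs) for optimal and noise-robust control, and Possieri et al. [3] used them to learn Q-functions backward in time. Vahedi Noori and Babazadeh [1] characterized the time-varying Q-function by one SDP, which they wrote in terms of $n+m$ exact experiments whose input-state matrix has full row rank at every time. They left robustness to measurement noise and data informativity as open questions.

For time-invariant systems, De Persis and Tesi [4] bound the loss caused by noisy data under signal-to-noise conditions. Mania, Tu and Recht [5] show that certainty equivalence has a loss quadratic in the model error. Tian et al. [6] extend that bound to finite-horizon LTV systems, and obtain a weaker guarantee when the states are rank deficient. Recent time-invariant work treats ill-conditioned data by regularization [7], studies the noise tolerance of the shortest stabilizing experiments [8], and designs inputs that enlarge the smallest singular value of the data [9].

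Bounds based on that singular value, or on the model error, do not give horizon-independent guarantees for LTV ensembles. A stable uncontrollable mode falls below the noise level after about $\log(1/\delta)$ steps. From then on no input makes the model identifiable, although the control problem may be benign. Section 5 shows that the unregularized design can then have unbounded loss at any positive noise level.

Under the uniform bounds of Assumption 1 below, the contributions are as follows.

1. An SDP is given for arbitrary noisy ensembles. Its loss is bounded by how well the data represent the *optimal responses* of the plant, provided that poorly represented times are sparse (Theorem 1).
2. For small $\delta$, an adaptive design with $n+m$ simultaneous experiments attains loss $O(\delta^2\min\{N,\log(1/\delta)\})$. Open-loop Gaussian experiments, independent of the process noise, attain this in probability up to a factor $n+m$ and one more logarithm (Theorem 2).
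3. The rate, including its logarithm, is optimal for $n\geq2$ and normalized initial states. The number $n+m$ is optimal among deterministic methods (Theorem 3).
4. For exact data, a weaker rank condition than that of [1] is sufficient for informativity in the sense of [10]. It is also necessary under a nondegeneracy assumption (Proposition 1).

Several ingredients are borrowed. The Q-function LMIs follow [1], and the data penalty is a stagewise use of the soft projections of Sasfi, Eising and Dörfler [11]. Removing a penalty bias by Richardson extrapolation is classical [12, 13]. The orthogonal inputs are related to online experiment design [14] and to second-order exact sampling in ensemble filtering [15]. The Gaussian estimate adapts an argument of Sankar, Spielman and Teng [16].

Section 2 states the problem, and Section 3 analyzes the SDP. Section 4 treats experiment design and lower bounds. Section 5 gives an example, and Appendix A proves one technical lemma.

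**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\dagger$ for the pseudoinverse and $\mathbf e_i$ for coordinate vectors. Set $L(\delta)=\min\{N,\log(1/\delta)\}$. The letter $C$ denotes positive constants that may change between occurrences. These constants, and all thresholds implicit in "small", depend only on the numbers $\kappa,\rho$ of Assumption 1. Young's inequality refers to $\|a*b\|_{\ell^2}\le\|a\|_{\ell^1}\|b\|_{\ell^2}$.

## 2. Problem setup

Consider the system and cost
$$
x_{k+1}=A_kx_k+B_ku_k=E_kz_k,\qquad J=x_N^TQ_fx_N+\sum_{k=0}^{N-1}z_k^T\Lambda_kz_k. \tag{1}
$$
Here $z_k=(x_k,u_k)$, the matrices $E_k=[A_k\ B_k]$ are unknown, and $\Lambda_k=\operatorname{diag}(Q_k,R_k)$. The weights $Q_k,Q_f\succeq0$ and $R_k\succ0$ are known. A discount factor $\gamma$ can be absorbed as in [1] by scaling signals by $\gamma^{k/2}$. All statements then refer to the scaled signals.

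Let $P_k$ be the Riccati matrices, with $P_N=Q_f$. Let $K_k^*$ be the optimal gains and $H_k=R_k+B_k^TP_{k+1}B_k$. Let $\Phi(t,k)$ be the transition matrix of $A_k+B_kK_k^*$.

**Assumption 1.** For some $\kappa>1$ and $\rho\in(0,1)$, and all $t\ge k$,
$$
R_k\succeq I,\qquad \|E_k\|,\|\Lambda_k\|,\|P_k\|\le\kappa,\qquad \|\Phi(t,k)\|\le\kappa\rho^{t-k}.
$$

After scaling the cost, every finite-horizon problem satisfies this for some $\kappa,\rho$. The assumption specifies the class over which our bounds are uniform. It requires neither controllability nor open-loop stability, and the algorithm does not use $\kappa$ or $\rho$. Throughout, $\sigma=\rho^{1/4}$.

The true states, measured states and inputs of $l$ experiments form the columns of $X_k^\circ$, $X_k$ and $U_k$. They satisfy
$$
X^\circ_{k+1}=A_kX_k^\circ+B_kU_k+\Omega_k,\qquad X_k=X_k^\circ+V_k,\qquad \|\Omega_k\|,\|V_k\|\le\delta, \tag{2}
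$$
where $\delta$ is known. As in [1], a gain sequence $K$ is evaluated on the noise-free system (1). Its excess cost is
$$
\mathcal E(K)=\max_{|x_0|=1}\big(J(K,x_0)-x_0^TP_0x_0\big).
$$

The analysis uses arbitrary *sequences* $y=(x_0,u_0,\dots,u_{N-1},x_N)$, which need not obey (1). Define
$$
w_t(y)=(x_t,u_t,x_{t+1}),\qquad r_t(y)=x_{t+1}-E_tz_t,\qquad v_t(y)=u_t-K_t^*x_t.
$$
Since $x_{t+1}=(A_t+B_tK_t^*)x_t+B_tv_t+r_t$, the triple $(x_0,r,v)$ is a linear coordinate system on sequences. A *trajectory* is a sequence with $r=0$.

Write $J(y,s)$ for the symmetric bilinear form of the cost, and $J(y)=J(y,y)$. For a trajectory $y$ and any sequence $s$,
$$
J(y,s)=x_0(y)^TP_0x_0(s)+\sum_tv_t(y)^TH_tv_t(s)+\sum_tx_{t+1}(y)^TP_{t+1}r_t(s). \tag{3}
$$
This follows by summing the completion-of-squares identity
$$
z_t(y)^T(\Lambda_t+E_t^TP_{t+1}E_t)z_t(s)=x_t(y)^TP_tx_t(s)+v_t(y)^TH_tv_t(s).
$$

The *optimal responses* are defined as follows. For $j\ge0$, let $d_jv$ be the trajectory with $x_0=0$, $v_j=v$ and all other $v_t=0$. Let $d_{-1}v$ be the optimal trajectory from $x_0=v$. Define matrices $T_{tj}$ by $T_{tj}v=w_t(d_jv)$, so that $T_{tj}=0$ for $t<j$. Assumption 1 gives
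$$
\|T_{tj}\|\le C\rho^{t-j}. \tag{4}
$$
For a sequence $s$ with $x_0=0$ and $v=0$, it also gives
$$
|w_t(s)|\le C\sum_{i\le t}\rho^{t-i}|r_i(s)|,\qquad J(s)\le C\sum_i|r_i(s)|^2. \tag{5}
$$

## 3. SDP-based finite-horizon LQ design from noisy data

Define
$$
D_k=\begin{bmatrix}X_k\\U_k\end{bmatrix},\qquad M_k=\begin{bmatrix}D_k\\X_{k+1}\end{bmatrix},\qquad \Pi_k=\delta^2(\delta^2I+M_kM_k^T)^{-1}.
$$
If $\delta=0$, let $\Pi_k$ be the orthogonal projector onto $(\operatorname{im}M_k)^\perp$. In both cases $0\preceq\Pi_k\preceq I$ and
$$
w^T\Pi_kw=\min_g\big(|w-M_kg|^2+\delta^2|g|^2\big). \tag{6}
$$
By (2), $\|[-E_k\ I]M_k\|\le C\delta$. Applying $[-E_k\ I]$ to $w=(w-M_kg)+M_kg$ therefore shows that every sequence satisfies
$$
|r_k(y)|^2\le C\,w_k(y)^T\Pi_kw_k(y). \tag{7}
$$

**Problem 1.** *Model-free SDP with parameter $\tau>0$, symmetric variables $G_k,W_k$ for $0\le k<N$, and $W_N=Q_f$.*
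$$
\begin{aligned}
\text{maximize}\quad&\sum_{k=0}^{N-1}\big(\operatorname{trace}G_k+\operatorname{trace}W_k\big)\\
\text{subject to}\quad&\operatorname{diag}(W_k,0_m)\preceq G_k,\\
&\operatorname{diag}(G_k,0_n)\preceq\operatorname{diag}(\Lambda_k,W_{k+1})+\tau^{-1}\Pi_k.
\end{aligned}
$$

**Lemma 1.** *For any data, Problem 1 has a unique solution, and $G_{k,22}\succeq I$. Set $K_k^\tau=-G_{k,22}^{-1}G_{k,12}^T$. Then $K_k^\tau x$ is the first input of any minimizer of*
$$
x_N^TQ_fx_N+\sum_{t\ge k}\big(z_t^T\Lambda_tz_t+\tau^{-1}w_t^T\Pi_tw_t\big)
$$
*over all sequences starting from $x_k=x$.*

*Proof.* Dynamic programming for this cost gives, with $w=(z,x')$,
$$
z^TG_kz=\min_{x'}w^T\big(\operatorname{diag}(\Lambda_k,W_{k+1})+\tau^{-1}\Pi_k\big)w,\qquad x^TW_kx=\min_uz^TG_kz.
$$
These matrices are feasible, and $G_k\succeq\Lambda_k$. For any other feasible point, $W'_{k+1}\preceq W_{k+1}$ implies $G_k'\preceq G_k$ and then $W_k'\preceq W_k$. Backward induction shows that $(G_k,W_k)$ is the unique maximizer. ∎

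The proposed controller is the extrapolation
$$
\hat K_k=2K_k^{\varepsilon}-K_k^{2\varepsilon}. \tag{8}
$$
The two instances of Problem 1 are independent, so they can be stacked into one SDP.

**Remark 1.** The program in [1] maximizes only the initial value, which does not determine the Q-function uniquely. There, $G_0$ can be replaced by $\frac12(G_0+\operatorname{diag}(W_0,0))$ without affecting feasibility or the objective. Summing the traces removes this ambiguity.

We measure the quality of the data by
$$
a_{tj}=\|\Pi_t^{1/2}T_{tj}\|,\qquad \eta_j^2=\sum_ta_{tj}^2,\qquad -1\le j<N.
$$
By (6), $\eta_j$ is small when each transition of the response $d_j$ is close to a moderate combination of measured transitions. By (4), $\eta_j\le C$ always. Call $j$ *blind* if $\eta_j>\varepsilon^{4/3}$.

**Theorem 1.** *Let Assumption 1 and (2) hold, and let $\varepsilon>0$ be small. Suppose that, for every $k$, at most $(k+2)/\log^2(1/\varepsilon)$ of the indices $-1,\dots,k$ are blind. Then*
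$$
\mathcal E(\hat K)\le C\Big(\varepsilon^3+\sum_{j=-1}^{N-1}\sigma^j\eta_j^2\Big). \tag{9}
$$

The proof needs two lemmas. Define
$$
p(y,s)=\sum_tw_t(y)^T\Pi_tw_t(s),\qquad \langle y,s\rangle_\tau=\tau J(y,s)+p(y,s),
$$
and write $p(s)=p(s,s)$ and $\|s\|_\tau^2=\langle s,s\rangle_\tau$. Let $\mathcal Y_k$ be the space of sequences with $x_0=\dots=x_k=0$ and $u_0=\dots=u_{k-1}=0$. These spaces decrease to $\mathcal Y_N=\{0\}$. By (7) and $R_k\succeq I$, the form $\langle\cdot,\cdot\rangle_\tau$ is an inner product on $\mathcal Y_0$. The norms for $\tau=\varepsilon$ and $\tau=2\varepsilon$ differ by a factor of at most $\sqrt2$.

Let $y=d_jv$ with $|v|=1$, and let $k>j$. Denote by $e_k^\tau$ the minimizer of $\|y+e\|_\tau$ over $e\in\mathcal Y_k$. Optimality and Lemma 1 give
$$
\langle y+e_k^\tau,s\rangle_\tau=0\quad(s\in\mathcal Y_k),\qquad u_k(e_k^\tau)=(K_k^\tau-K_k^*)x_k(y). \tag{10}
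$$
Finally, define
$$
F_{kj}v=(\hat K_k-K_k^*)x_k(d_jv),\qquad b_{kj}=\min\{\eta_j,\rho^{k-j}\}+\varepsilon\rho^{k-j}.
$$

**Lemma 2.** *Let $\varepsilon\le1$, $\tau\in\{\varepsilon,2\varepsilon\}$ and $s\in\mathcal Y_k$.*

*(a) We have $|\langle y,s\rangle_\tau|\le Cb_{kj}\|s\|_\varepsilon$ and $\|e_k^\tau\|_\varepsilon\le Cb_{kj}$.*

*(b) If $s$ is a trajectory, then $|J(e_k^\tau,s)|\le C\varepsilon^{-1}b_{kj}\,p(s)^{1/2}$.*

*(c) We have $\|F_{kj}\|\le C(1+\eta_k/\varepsilon)b_{kj}$.*

*Proof.* (a) Only times $t\ge k$ contribute to $p(y,s)$. Hence (4) gives
$$
|p(y,s)|\le C\min\{\eta_j,\rho^{k-j}\}\,p(s)^{1/2}.
$$
Only the last sum in (3) contributes to $J(y,s)$, so (4) and (7) give $|J(y,s)|\le C\rho^{k-j}p(s)^{1/2}$. This proves the first bound. The second follows by taking $s=e_k^\tau$ in (10).

(b) Here $J(y,s)=0$ by (3). Thus (10) reads $\tau J(e_k^\tau,s)=-p(y+e_k^\tau,s)$, and the estimates in (a) apply.

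(c) For $f\in\mathcal Y_k$ we have $v_k(f)=u_k(f)$. Since $H_k\succeq I$, (3) and (4) imply
$$
|u_k(f)|\le\max_{|v'|=1}|J(d_kv',f)|+C\sum_{t\ge k}\rho^{t-k}|r_t(f)|. \tag{11}
$$
Take $f=e_k^\tau$. Bound the first term by (b), using $p(d_kv')\le\eta_k^2$, and the second by (7) and (a). Then use (8) and (10). ∎

If $j$ is not blind, the inequality $\min\{a,b\}\le a^{3/4}b^{1/4}$ gives
$$
b_{kj}\le2\varepsilon\sigma^{k-j},\qquad a_{tj}\le C\varepsilon\sigma^{t-j}. \tag{12}
$$
Let $\bar N$ be the first blind index, or $N$ if there is none. Under the hypotheses of Theorem 1, the index $-1$ is not blind, and
$$
\bar N=N\quad\text{or}\quad\bar N\ge\log^2(1/\varepsilon)-2. \tag{13}
$$
The next lemma, proved in Appendix A, is where the extrapolation matters.

**Lemma 3.** *Under the hypotheses of Theorem 1, for $|x_0|=1$, the sum $\sum_{0\le k<\bar N}|F_{k,-1}x_0|^2$ is bounded by the right side of (9).*

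*Proof of Theorem 1.* Consider the closed-loop trajectory under $\hat K$ with $|x_0|=1$, and put $v_{-1}=x_0$. This trajectory equals $\sum_{j\ge-1}d_jv_j$, so
$$
v_k=\sum_{-1\le j<k}F_{kj}v_j\qquad(k\ge0).
$$
By (3), its excess cost is at most $C\sum_{k\ge0}|v_k|^2$. Set $\mu_j=1/\varepsilon$ for blind $j$ and $\mu_j=1$ otherwise. Lemma 2(c) and (12) give
$$
\|F_{kj}\|\le C\varepsilon\mu_k\mu_j\sigma^{k-j}.
$$
Before time $\bar N$ all $\mu_j$ equal one. Young's inequality then yields
$$
\Big(\sum_{0\le k<\bar N}|v_k|^2\Big)^{1/2}\le\Big(\sum_{0\le k<\bar N}|F_{k,-1}x_0|^2\Big)^{1/2}+C\varepsilon\Big(\sum_{0\le k<\bar N}|v_k|^2\Big)^{1/2}.
$$
For small $\varepsilon$ the last term is absorbed, and Lemma 3 bounds this part of the cost.

For later times, let $S_k=\sum_{-1\le j<k}\sigma^{k-j}\mu_j|v_j|$. Then $S_0=\sigma$ and
$$
|v_k|\le C\varepsilon\mu_kS_k\le CS_k,\qquad S_{k+1}\le\sigma(1+C\varepsilon\mu_k^2)S_k.
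$$
For small $\varepsilon$, the sparsity hypothesis gives
$$
S_k\le\sigma^k(1+C\varepsilon)^k(C/\varepsilon)^{(k+1)/\log^2(1/\varepsilon)}\le C\sigma^{k/2}.
$$
If $\bar N<N$, (13) therefore implies $\sum_{k\ge\bar N}|v_k|^2\le C\sigma^{\bar N}\le C\varepsilon^3$. ∎

## 4. Data-ensemble design for finite-horizon LQ control

### 4.1. Control from $n+m$ noisy experiments

We consider two designs. Neither needs a stabilizing controller, although the experimental states of an unstable plant may grow, as they may in [1].

**Orthogonal design.** Run $l=n+m$ experiments side by side from $X_0^\circ=[I_n\ 0]$. After measuring $X_k$, choose $U_k$ such that
$$
U_kU_k^T=I_m,\qquad X_kU_k^T=0. \tag{14}
$$
This is possible because $\dim\ker X_k\ge m$.

**Gaussian design.** Run $l\ge n+m$ open-loop experiments, in any order. All entries of $X_0^\circ,U_0,\dots,U_{N-1}$ are independent standard Gaussians.

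**Theorem 2.** *Let Assumption 1 hold.*

*(a) Use the orthogonal design with $\delta>0$ small and $\varepsilon=\delta^{2/3}$. For every noise realization satisfying (2),*
$$
\mathcal E(\hat K)\le C\delta^2L(\delta).
$$

*(b) Use the Gaussian design with $\bar\delta=\delta\sqrt l>0$ small and $\varepsilon=\bar\delta^{2/3}$. Suppose that $(\Omega_k)$ is independent of the Gaussian entries, and let $\beta\in(0,1)$. With probability at least $1-\beta-\bar\delta^{1/10}$, for all measurement errors satisfying (2),*
$$
\mathcal E(\hat K)\le C\beta^{-2}\bar\delta^2L(\bar\delta)^2.
$$
*If $l\ge n+m+2$, the bound improves to $C\beta^{-1}\bar\delta^2L(\bar\delta)$.*

*Proof of (a).* Fix $j$ and a unit vector $v$. Start from $g_{-1}=(v,0)$ if $j=-1$, and from $g_{j-1}=0$ otherwise. For $t\ge\max\{j,0\}$ define
$$
\tilde x_t=X_tg_{t-1},\qquad \tilde u_t=K_t^*\tilde x_t+\mathbf 1_{t=j}v,\qquad g_t=(I-U_t^TU_t)g_{t-1}+U_t^T\tilde u_t.
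$$
By (14),
$$
M_tg_t=(\tilde x_t,\tilde u_t,\tilde x_{t+1}),\qquad |g_t|^2\le|g_{t-1}|^2+|\tilde u_t|^2.
$$
The sequence $(\tilde x,\tilde u)$ has the same $v$-coordinates as $d_jv$. Its initial error is at most $\delta$, and its residual at time $t$ is at most $C\delta|g_t|$.

Put $\bar g_t=\max\{1,\max_{i\le t}|g_i|\}$. Then (4) and (5) give
$$
|M_tg_t-T_{tj}v|\le C\delta\bar g_t,\qquad \bar g_t^2\le1+\sum_{i\le t}|\tilde u_i|^2\le C+C\delta^2(t-j+1)\bar g_t^2.
$$
Let $h=\lceil\log(1/\delta)/\log(1/\rho)\rceil$. For $t\le j+h$ and small $\delta$, it follows that $\bar g_t\le C$, and hence $a_{tj}\le C\delta$ by (6). By (4), later times contribute at most $C\delta^2$ to $\eta_j^2$. Thus
$$
\eta_j^2\le C\delta^2L(\delta)\le\delta^{16/9}=\varepsilon^{8/3}.
$$
No index is blind, and Theorem 1 applies with $\varepsilon^3=\delta^2$. ∎

*Proof of (b).* Condition on $(\Omega_k)$. Let $\mathcal F_t$ be generated by $X_0^\circ,U_0,\dots,U_t$ for $t\ge-1$, and let $\mathcal F_{-2}$ be trivial. Let $D_t^\circ$ stack $X_t^\circ$ and $U_t$, and let $Z_{tj}$ consist of the first $n+m$ rows of $T_{tj}$. Below one may take $q=1$, and also $q=3$ if $l\ge n+m+2$.

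*Step 1: representing one response.* Fix $v$ with $z=Z_{tj}v\ne0$. Let $\Xi$ stack $U_j,\dots,U_t$, or $X_0^\circ,U_0,\dots,U_t$ if $j=-1$. Then $D_t^\circ=D'+\Psi\Xi$, where $D'$ is $\mathcal F_{j-1}$-measurable and $\Psi$ is deterministic. Moreover $z=\Psi\xi$, where $\xi$ stacks the corresponding entries of $d_jv$. By (4), $|\xi|\le C|v|$.

Separating the component of $\Xi$ along $\xi$ gives
$$
D_t^\circ=D''+z\zeta^T/|\xi|,
$$
where $\zeta\sim\mathcal N(0,I_l)$ is independent of $(D'',\mathcal F_{j-1})$. Condition on the latter pair. The subspace $\mathcal K=\{g:D''g\in\operatorname{span}z\}$ has dimension at least $l-n-m+1\ge q$. For some fixed $c\in\mathcal K$,
$$
D_t^\circ g=z\,(c+\zeta_{\mathcal K})^Tg/|\xi|\qquad(g\in\mathcal K),
$$
where $\zeta_{\mathcal K}$ is the projection of $\zeta$ onto $\mathcal K$. So $D_t^\circ g=z$ almost surely has a solution of norm $|\xi|/|c+\zeta_{\mathcal K}|$. Considering $q$ coordinates shows that $\Pr(|c+\zeta_{\mathcal K}|<\theta)\le\theta^q$.

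Consequently $Y_{tj}=(D_t^\circ)^\dagger Z_{tj}$ satisfies $D_t^\circ Y_{tj}=Z_{tj}$ almost surely, and
$$
\Pr(|Y_{tj}v|>\theta\mid\mathcal F_{j-1})\le(C|v|/\theta)^q.
$$
Now take $v$ to be an independent standard Gaussian vector, as in [16]. For any fixed matrix $Y$, we have $|Yv|\ge\|Y\|$ with probability at least $1/4$. Also $\mathbb E|v|^q\le Cl^{q/2}$. Hence $\bar a_{tj}=4\delta\|Y_{tj}\|$ obeys
$$
\Pr(\bar a_{tj}>\theta\mid\mathcal F_{j-1})\le(C\bar\delta/\theta)^q. \tag{15}
$$
By (2), $\|M_tY_{tj}-T_{tj}\|\le3\delta\|Y_{tj}\|$. Thus (6) gives $a_{tj}\le\bar a_{tj}$ for all admissible measurement errors.

*Step 2: blind indices are sparse.* With $h=\lceil\log(1/\bar\delta)/\log(1/\rho)\rceil$,
$$
\eta_j^2\le\bar\eta_j^2:=C\bar\delta^2+\sum_{j\le t\le j+h}\bar a_{tj}^2,
$$
where $t$ is restricted to $0,\dots,N-1$. Mark $j$ if $\bar\eta_j>\bar\delta^{8/9}$, so that every blind index is marked. The marking event is $\mathcal F_{j+h}$-measurable. By (15) and a union bound, its probability given $\mathcal F_{j-1}$ is at most $\pi_0=Ch^{3/2}\bar\delta^{1/9}$.

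Split the indices into residue classes modulo $h+1$. By successive conditioning, any $b$ specified members of one class are all marked with probability at most $\pi_0^b$.

Put $\lambda=\log^{-2}(1/\varepsilon)$. If the sparsity hypothesis fails, an initial segment of some class has a marked fraction greater than $\lambda$. For some $b\ge1$, that class then has $b$ marked members among its first $\lfloor b/\lambda\rfloor$. For small $\bar\delta$ the probability of this is at most
$$
(h+1)\sum_{b\ge1}(\mathrm e\,\pi_0/\lambda)^b\le Ch^{9/2}\bar\delta^{1/9}\le\bar\delta^{1/10}.
$$

*Step 3: the cost.* By Theorem 1, it remains to bound $S=\sum_j\sigma^j\sum_{j\le t\le j+h}\bar a_{tj}^2$. Each inner sum has at most $CL(\bar\delta)$ terms. Integrating (15) with $q=1$ gives
$$
\Pr(S>\theta^2)\le\sum_{j,t}\mathbb E\min\{1,\sigma^j\bar a_{tj}^2/\theta^2\}\le C\bar\delta L(\bar\delta)/\theta.
$$
Choosing $\theta=C\bar\delta L(\bar\delta)/\beta$ proves the first claim. With $q=3$, (15) gives $\mathbb E\bar a_{tj}^2\le C\bar\delta^2$, and Markov's inequality proves the second. ∎

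### 4.2. Optimality of the rate and of the ensemble size

A *procedure* selects the initial states and inputs of its experiments, possibly adaptively. It then returns a causal policy, which may be nonlinear and have memory.

**Theorem 3.** *Consider systems with identity weights that satisfy Assumption 1 with $\kappa=5$ and $\rho=1/2$.*

*(a) Let $n\ge2$ and $0<\delta<1$. Take any procedure, possibly randomized, with any number of experiments, unrestricted inputs and $\|X_0^\circ\|\le1$. For some such system and some measurement noise satisfying (2), its expected excess cost from $x_0=\mathbf e_1$ is at least $\delta^2L(\delta)/4$.*

*(b) Take any deterministic procedure using at most $n+m-1$ exact experiments. For some such system and some unit initial state, its excess cost is at least $1/2500$.*

*Proof.* (a) With superscripts denoting components, consider
$$
x^{(1)}_{k+1}=\tfrac12x^{(1)}_k,\qquad x^{(2)}_{k+1}=\theta_kx^{(1)}_k+u^{(1)}_k,\qquad x_{k+1}^{(i)}=0\quad(i>2). \tag{16}
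$$
Let $\theta_k=\pm2^k\delta$ with independent fair signs when $2^k\delta\le1$, and let $\theta_k=0$ otherwise. At least $L(\delta)$ stages carry a sign.

The optimal input has $u_k^{(1)}=-\theta_kx_k^{(1)}/2$ and all other components zero. One has $\|E_k\|\le3/2$, $\|P_k\|\le2$ and $\|\Phi(t,k)\|\le\sqrt2\,2^{k-t}$, so the system belongs to the class.

Take $\Omega_k=0$, $V_0=0$ and $V_{k+1}=-\theta_k\mathbf e_2\mathbf e_1^TX_k^\circ$. The first row of $X_k^\circ$ has norm at most $2^{-k}$, so (2) holds. This noise removes the signs from every measurement.

When the policy runs from $\mathbf e_1$, its input $u_k$ is therefore independent of the sign of $\theta_k$. At each signed stage, $v_k^{(1)}=u_k^{(1)}\pm\delta/2$ has mean square at least $\delta^2/4$. By (3), the excess cost is at least $\sum_k|v_k|^2$. Some choice of signs attains at least the average.

(b) Let $E_0=\mathbf e_1[\alpha^T\ \beta^T]$, and let $E_k=0$ for $k\ge1$. Then
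$$
K_0^*=-\frac{\beta\alpha^T}{1+|\beta|^2},
$$
and the system belongs to the class whenever $|\alpha|,|\beta|\le2$.

Run the procedure with fixed unit vectors $\alpha,\beta$, and choose a unit vector $(a,b)\perp\operatorname{im}D_0$. The two systems with parameters $(\alpha\pm a,\beta\pm b)$ generate the same experiments and hence receive the same policy. Their optimal gains differ from the original one by $-(\Gamma_2\pm\Gamma_1)/(1+|\beta\pm b|^2)$, where
$$
\Gamma_1=\beta a^T+\big(b-(\beta^Tb)\beta\big)\alpha^T,\qquad \Gamma_2=ba^T-\tfrac12|b|^2\beta\alpha^T.
$$
We have $\|\Gamma_1\|\ge|a|$. If $|a|<1/5$, then $\|\Gamma_2\|\ge12/25-1/5>1/5$. So one of the two numerators has norm at least $1/5$, while both denominators are at most $5$.

Thus, at some unit initial state, two indistinguishable systems have optimal first inputs at least $1/25$ apart. The policy misses one of them by at least $1/50$, and (3) finishes the proof. ∎

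Fix $\kappa\ge5$ and $\rho\in[1/2,1)$, and let $n\ge2$ and $\delta$ be small. Theorems 2(a) and 3(a) show that the minimax excess cost under $\|X_0^\circ\|\le1$ is
$$
\Theta\big(\delta^2\min\{N,\log(1/\delta)\}\big),
$$
and that $n+m$ experiments attain it.

### 4.3. Special case: exact data

Following [10], call exact data *informative* if one deterministic causal policy is optimal from every initial state for every system consistent with them.

**Proposition 1.** *Let $\delta=0$, and consider the condition*
$$
\operatorname{rank}X_0=n,\qquad \operatorname{rank}D_k=\operatorname{rank}X_k+m\quad(0\le k<N). \tag{17}
$$

*(a) If (17) holds, the data are informative. Under Assumption 1, $\mathcal E(\hat K)\le C\varepsilon^3$ for small $\varepsilon$, and $\hat K_k\to K_k^*$ on $\operatorname{im}X_k$ as $\varepsilon\to0$.*

*(b) If $P_{k+1}\succ0$ and $B_k\ne0$ for all $k$, and $\Phi(N,0)\ne0$, then (17) is necessary for informativity.*

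*Proof.* Let $\mathcal R_k$ be the space of states that trajectories can occupy at time $k$. By induction, (17) is equivalent to $\operatorname{im}D_k=\mathcal R_k\times\mathbb R^m$ for all $k$.

(a) All consistent systems then have the same trajectories, so $K^*$ is optimal for all of them. Every $\eta_j$ vanishes, and Theorem 1 gives the cost bound. Lemma 2(c) gives $\|F_{kj}\|\le C\varepsilon$. The states $x_k(d_jv)$ with $j<k$ span $\mathcal R_k=\operatorname{im}X_k$, which proves convergence.

(b) If (17) fails, choose $k$ and a nonzero $\nu\in\mathcal R_k\times\mathbb R^m$ orthogonal to $\operatorname{im}D_k$. Replacing $E_k$ by $E_k+c\nu^T$ preserves the data for every $c\in\mathbb R^n$. If the data are informative, causality forces the optimal inputs through time $k$ to be independent of $c$.

Let $y$ be an optimal trajectory of the true system, and let $s$ be a trajectory from zero. Put $\alpha(y)=\nu^Tz_k(y)$ and $\beta(s)=\nu^Tz_k(s)$. First-order optimality in the direction $s$ shows that
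$$
\big(x_{k+1}(y)+\alpha(y)c\big)^TP_{k+1}\big(x_{k+1}(s)+\beta(s)c\big)
$$
does not depend on $c$. Hence, for all such $y$ and $s$,
$$
\alpha(y)\beta(s)=0,\qquad \alpha(y)x_{k+1}(s)+\beta(s)x_{k+1}(y)=0.
$$
Since $\nu\in\mathcal R_k\times\mathbb R^m$, at least one of the functionals $\alpha,\beta$ is nonzero, so exactly one is. If it is $\alpha$, then $B_k=0$. If it is $\beta$, then $\Phi(k+1,0)=0$. Both cases are excluded. ∎

The rank condition of [1] implies (17), and in that case $\hat K_k\to K_k^*$ on all of $\mathbb R^n$. That condition cannot be met if some $E_k$ with $k<N-1$ has rank below $n$. The orthogonal design satisfies (17) for every system.

### 4.4. Comparison with existing methods

Table 1 compares the closest LTV results. The bounds of Theorem 2 require neither a lower bound on the singular values of the data nor a feasibility assumption.

**Table 1.** Guarantees for finite-horizon LQ control of LTV systems.

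| Method | Requirement | Guarantee |
|---|---|---|
| Q-function SDP [1] | $n+m$ exact experiments, every $D_k$ of full row rank | Exact optimality |
| Robust LMIs [2] | Noisy ensemble for which the LMIs are feasible | Certified closed-loop bounds |
| Certainty equivalence [6], full-rank case | Accurate estimates of all system matrices | Loss quadratic in the model error |
| Theorem 2(a) | $n+m$ simultaneous experiments, small $\delta$ | Minimax loss $O(\delta^2L(\delta))$ |
| Theorem 2(b) | $n+m$ Gaussian experiments, small $\bar\delta$, independent process noise | Loss $O(\bar\delta^2L(\bar\delta)^2)$ in probability |

## 5. An analytical example

Take (16) with $n=2$, $m=1$ and all $\theta_k=0$, and use the orthogonal design. Fix any $\delta\in(0,1)$ and choose $N$ with $2^{1-N}\le\delta$. For $c\in(0,1)$, let the only nonzero errors be
$$
V_{N-1}=-(1-c)\,\mathbf e_1\mathbf e_1^TX^\circ_{N-1},\qquad V_N=\mathbf e_2\mathbf e_1^TX^\circ_{N-1}.
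$$
Both have norm at most $\delta$, and every measured $D_k$ is invertible. The data-based LMIs of [1] are then congruent to the model-based LMIs for the fitted matrices $X_{k+1}D_k^{-1}$.

The last fitted transition contains $x_N^{(2)}=x_{N-1}^{(1)}/c+u_{N-1}$, so its Riccati feedback is $u_{N-1}=-x_{N-1}^{(1)}/(2c)$. On the true system, the resulting excess cost from $\mathbf e_1$ is at least $4^{-N}/c^2$, which is unbounded as $c\to0$. For small $\delta$, the controller (8) built from the same data has excess cost at most $C\delta^2\log(1/\delta)$, uniformly in $c$ and $N$.

## 6. Conclusion

Under Assumption 1, the $n+m$ experiments that suffice for exact data also give the optimal worst-case rate under small bounded noise, when run side by side with orthogonal inputs. The guarantee is uniform in the horizon and the dimensions, and it needs no rank condition. The constants and noise thresholds have not been optimized. We have not determined whether the extra factors in the open-loop Gaussian bound are necessary.

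## Appendix A: Proof of Lemma 3

Let $y=d_{-1}x_0$ and $0\le k<\bar N$.

*Step 1: the correction is negligible after $\bar N$.* Put $e=e_k^{2\varepsilon}$. Lemma 2(a) and (12) give $\|e\|_\varepsilon\le C\varepsilon\sigma^k$.

Every $s\in\mathcal Y_0$ satisfies
$$
\sum_i\big(|r_i(s)|^2+\varepsilon|v_i(s)|^2\big)\le C\|s\|_\varepsilon^2. \tag{18}
$$
Indeed, (7) bounds the residuals. For $s^v=\sum_id_iv_i(s)$, (3) and (5) give
$$
\sum_i|v_i(s)|^2\le J(s^v)\le2J(s)+C\sum_i|r_i(s)|^2.
$$

Write $c_i^2=|r_i(e)|^2+\varepsilon|v_i(e)|^2$. For $k\le t\le\bar N$, split $e=e^{<t}+e^{\ge t}$ according to the time index of its $(r,v)$-coordinates. Then $e^{\ge t}\in\mathcal Y_t\subset\mathcal Y_k$, and (10) gives
$$
\|e^{\ge t}\|_{2\varepsilon}^2=-\langle y+e^{<t},e^{\ge t}\rangle_{2\varepsilon}.
$$
Apply Lemma 2(a) and (12) to $y$ and to each $d_iv_i(e)$ with $i<t$, noting that none of these indices is blind. Bound the residual part of $e^{<t}$ by (5) and the Cauchy–Schwarz inequality on times at least $t$. This yields
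$$
\|e^{\ge t}\|_\varepsilon\le C\varepsilon\sigma^t+C\sum_{k\le i<t}\sigma^{t-i}c_i,
$$
and hence
$$
\|e^{\ge t}\|_\varepsilon^2\le C\varepsilon^2\sigma^{2t}+C\sum_{k\le i<t}\sigma^{t-i}c_i^2. \tag{19}
$$

For $1<\omega\le\sigma^{-1/2}$, put
$$
\Sigma_1=\sum_{t=k}^{\bar N}\omega^t\|e^{\ge t}\|_\varepsilon^2,\qquad \Sigma_2=\sum_{i=k}^{\bar N-1}\omega^ic_i^2.
$$
By (19), $\Sigma_1\le C\varepsilon^2\sigma^k+C\Sigma_2$. The identity $\omega^i=\omega^k+(1-\omega^{-1})\sum_{t=k+1}^i\omega^t$, together with (18), gives
$$
\Sigma_2\le C\varepsilon^2\sigma^k+C(1-\omega^{-1})\Sigma_1.
$$
These constants do not depend on $\omega$. Fixing $\omega$ close enough to one therefore gives $\Sigma_1\le C\varepsilon^2\sigma^k$. By (13), either $e^{\ge\bar N}=0$, or $\omega^{-\bar N}\le\varepsilon$ for small $\varepsilon$. In both cases
$$
J(e^{\ge\bar N})\le\varepsilon^{-1}\|e^{\ge\bar N}\|_\varepsilon^2\le C\varepsilon^2\sigma^k. \tag{20}
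$$

*Step 2: the cost of the correction.* Let $s=\sum_{k\le i<\bar N}d_iv_i(e)$, which is a trajectory in $\mathcal Y_k$. The difference $e-s$ is the sum of $e^{\ge\bar N}$ and the residual part of $e^{<\bar N}$. By (5), (7) and (20),
$$
J(e-s)\le C\varepsilon^2\sigma^k.
$$
By (12), Young's inequality and (3),
$$
p(s)\le C\varepsilon^2\sum_i|v_i(s)|^2\le C\varepsilon^2J(s).
$$
Lemma 2(b) now gives $|J(e,s)|\le C\varepsilon\sigma^kJ(s)^{1/2}$. Since $J(s)=J(e,s)-J(e-s,s)$, we obtain $J(s)\le C\varepsilon^2\sigma^k$. Therefore
$$
J(e_k^{2\varepsilon})\le C\varepsilon^2\sigma^k. \tag{21}
$$

*Step 3: cancellation of the bias.* Let $f_k=2e_k^\varepsilon-e_k^{2\varepsilon}$, so that $F_{k,-1}x_0=u_k(f_k)$. When the two instances of (10) are combined, the terms $J(y,s)$ cancel and leave
$$
\langle f_k,s\rangle_\varepsilon=-p(y,s)+\varepsilon J(e_k^{2\varepsilon},s)\qquad(s\in\mathcal Y_k).
$$
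For $0\le i\le N$, define $\varphi_i\in\mathcal Y_i$ by $\langle\varphi_i,s\rangle_\varepsilon=-p(y,s)$ for all $s\in\mathcal Y_i$. The Cauchy–Schwarz inequality and (21) give
$$
\|f_k-\varphi_k\|_\varepsilon^2\le\varepsilon J(e_k^{2\varepsilon})\le C\varepsilon^3\sigma^k. \tag{22}
$$

*Step 4: summation over time.* The vector $\varphi_i$ is the orthogonal projection of $\varphi_0$ onto $\mathcal Y_i$. The increments $\Delta_i=\varphi_i-\varphi_{i+1}$ are therefore orthogonal, and
$$
\sum_i\|\Delta_i\|_\varepsilon^2=\|\varphi_0\|_\varepsilon^2\le p(y)\le\eta_{-1}^2. \tag{23}
$$
Since $r_t(\varphi_{t+1})=0$, (7) gives $|r_t(\varphi_k)|\le C\sum_{i=k}^t\|\Delta_i\|_\varepsilon$. Also, Lemma 2(b) and (12) give $|J(d_kv',f_k)|\le C\sigma^k\eta_k$ for unit $v'$. Inserting these bounds and (22) into (11) yields
$$
|u_k(f_k)|\le C\sigma^k\eta_k+C\varepsilon^{3/2}\sigma^{k/2}+C\sum_{i\ge k}\rho^{i-k}\|\Delta_i\|_\varepsilon.
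$$
Square this inequality and sum over $k<\bar N$. Young's inequality and (23) bound the result by $C\big(\varepsilon^3+\sum_{j\ge-1}\sigma^j\eta_j^2\big)$. ∎

## References

[1] S. Vahedi Noori, M. Babazadeh, A data-ensemble-based approach for sample-efficient LQ control of linear time-varying systems, arXiv:2506.23716 (2025).

[2] B. Nortmann, T. Mylvaganam, Direct data-driven control of linear time-varying systems, IEEE Transactions on Automatic Control 68 (8) (2023) 4888–4895.

[3] C. Possieri, G. P. Incremona, G. C. Calafiore, A. Ferrara, An iterative data-driven linear quadratic method to solve nonlinear discrete-time tracking problems, IEEE Transactions on Automatic Control 66 (11) (2021) 5514–5521.

[4] C. De Persis, P. Tesi, Low-complexity learning of linear quadratic regulators from noisy data, Automatica 128 (2021) 109548.

[5] H. Mania, S. Tu, B. Recht, Certainty equivalence is efficient for linear quadratic control, Advances in Neural Information Processing Systems 32 (2019).

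[6] Y. Tian, K. Zhang, R. Tedrake, S. Sra, Cost-driven representation learning for linear quadratic Gaussian control: Part I, arXiv:2212.14511.

[7] S. Zhang, Z. Wang, R. M. Jungers, On Tikhonov regularization for direct and indirect data-driven LQR control, arXiv:2604.23650 (2026).

[8] A. Peregudin, N. T. Dinh, Minimal experiments for robust stabilization: Information, spectral geometry, and duration, arXiv:2610.02187 (2026).

[9] Y. Wang, J. Lu, D. W. C. Ho, Beyond full row rank: Online input design for data-driven control, arXiv:2612.03118 (2026).

[10] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel, Data informativity: A new perspective on data-driven analysis and control, IEEE Transactions on Automatic Control 65 (11) (2020) 4753–4768.

[11] A. Sasfi, J. Eising, F. Dörfler, Soft projections for robust data-driven control, arXiv:2604.00900 (2026).

[12] A. V. Fiacco, G. P. McCormick, Extensions of SUMT for nonlinear programming: Equality constraints and extrapolation, Management Science 12 (1966).

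[13] F. Bach, On the effectiveness of Richardson extrapolation in machine learning, arXiv:2002.02835 (2020).

[14] H. J. van Waarde, Beyond persistent excitation: Online experiment design for data-driven modeling and control, IEEE Control Systems Letters 6 (2022) 319–324.

[15] D. T. Pham, Stochastic methods for sequential data assimilation in strongly nonlinear systems, Monthly Weather Review 129 (2001).

[16] A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM Journal on Matrix Analysis and Applications 28 (2006).
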